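# Hyperbolic Polynomials and the Universality of the Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Güler, Lewis and Sendov proved that a symmetric gauge of the eigenvalues of a complete hyperbolic polynomial is a norm. We ask which norms arise in this way. We show that every norm on $\mathbb R^n$ is within a factor $1+\varepsilon$ of the trace norm of a strictly hyperbolic polynomial in $n+1$ variables, restricted to the vectors of trace zero. Hence embedding a hyperbolic trace norm in the trace norm of matrices, of any size, can require distortion of order $\sqrt n$, the largest order possible. The logarithm of the degree can be taken polynomial in $n/\varepsilon$, and for the maximum norm it must grow at least linearly in $n$. We also determine all symmetric gauges whose hyperbolic norms contain almost isometric copies of every finite-dimensional normed space: either the gauge itself contains such copies, or Hardy's inequality fails for it.

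*2020 Mathematics Subject Classification.* Primary 52A21; Secondary 15A60, 46B07, 90C25.

*Key words and phrases.* cotype, determinantal representation, eigenvalue, Hardy's inequality, hyperbolic polynomial, symmetric gauge, trace norm.

## 1 Introduction

By a theorem of von Neumann, a symmetric gauge $g$ applied to the singular values of a matrix is a norm. Bauschke, Güler, Lewis and Sendov [3] extended this to every complete hyperbolic polynomial on a space $X$: if $\lambda$ is its eigenvalue map, then

$$x\in X\mapsto g(\lambda(x)) \tag{1}$$

is a norm. Does the extension produce normed spaces that matrices cannot even approximate?

For two gauges it does not. The Euclidean gauge always gives a Euclidean space [3, Theorem 4.2], and with the maximum gauge diagonal matrices already approximate every norm. The *trace norm* $\sum_i|\lambda_i(x)|$ is a more interesting test. Products of linear forms give subspaces of $\ell_1$. For matrices, Tomczak-Jaegermann [21] proved the *cotype 2 inequality*

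$$\Big(\sum_i\|Z_i\|_1^2\Big)^{1/2}\le c_0\,\mathbb E\,\Big\|\sum_i\pm Z_i\Big\|_1 , \tag{2}$$

where the signs are random and $c_0$ is an absolute constant. One might expect (2) for all hyperbolic polynomials, since by the Helton–Vinnikov theorem [9, 11] any two vectors behave exactly like two symmetric matrices.

We show that, on the contrary, *every* finite-dimensional normed space embeds almost isometrically in a hyperbolic trace norm (Theorem 4.3). We then find all gauges for which the norms (1) have this universal property (Theorem 5.5). Apart from those for which diagonal matrices suffice, they are precisely the gauges that violate Hardy's inequality.

Earlier comparisons of hyperbolic polynomials with matrices concern the existence or the size of representations. Brändén [6] found a hyperbolic polynomial none of whose powers has a definite determinantal representation, and Saunderson [19] gave further examples using sums of squares. Raghavendra, Ryder, Srivastava and Weitz [17] proved exponential lower bounds on the size of spectrahedral representations. Two recent preprints report that strictly hyperbolic polynomials have spectrahedral cones [10], and that some hyperbolicity cone is not spectrahedral [15]. The separation obtained here holds against matrices of all sizes and survives errors by an arbitrarily large factor. Its order of magnitude is optimal (Corollary 6.1). The closest work we know on random signs in the norms (1) is that of Song and Zhang [20], who transfer upper estimates from matrices one sign at a time. We use the same device for lower estimates.

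The idea of the construction is that the zeros of $a\mapsto\cos(a\|y\|)$ have reciprocals of size about $\|y\|/j$, $j=1,2,\dots$. We build a polynomial whose eigenvalues imitate these reciprocals, with a fixed number of exceptions. Because the harmonic series diverges, the exceptions become negligible in the trace norm as the degree grows.

### Notation

The Euclidean norm of $y\in\mathbb R^n$ is $|y|$. We write $\|\cdot\|_q$ for both the $\ell_q$ norm of a vector and the Schatten $q$-norm of a matrix, and $\ell_\infty^n:=(\mathbb R^n,\|\cdot\|_\infty)$. Finite lists are regarded as members of $c_{00}$, the space of finitely supported real sequences, whose unit vectors are $e_1,e_2,\dots$. For $u,v\in c_{00}$, the sequence $u^*$ lists the $|u_i|$ decreasingly, $u\otimes v$ lists the products $u_iv_j$, and $D_ju$ repeats each entry of $u$ exactly $j$ times. The symbol $\mathbb E$ averages over all choices of signs. A normed space $Y$ *embeds with distortion $D$* in a seminormed space $(X,N)$ if some linear map $J$ satisfies $\|y\|\le N(Jy)\le D\|y\|$ for all $y\in Y$.

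## 2 Tools

### Hyperbolic polynomials

**Definition 2.1 (eigenvalues)** A homogeneous polynomial $p$ of degree $m$ on a finite-dimensional real space $X$ is *hyperbolic* with respect to $d$ if $p(d)\ne0$ and, for every $x\in X$,

$$p(x+td)=p(d)\prod_{i=1}^m(t+\lambda_i(x))$$

with real *eigenvalues* $\lambda_1(x)\ge\dots\ge\lambda_m(x)$. Their sum is the *trace*. The polynomial is *complete* if $\lambda(x)=0$ only for $x=0$, and *strictly hyperbolic* if the eigenvalues are distinct whenever $x\notin\mathbb Rd$.

A *symmetric gauge* is a norm on $c_{00}$ that is unchanged by permuting entries or changing their signs. From now on,

> $g$ is a symmetric gauge.

**Fact 2.2** ([3, Fact 2.8 and Theorem 3.9]) The function $g\circ\lambda$ is a seminorm on $X$. It is a norm if $p$ is complete.

**Fact 2.3 (Helton–Vinnikov)** For all $x,y\in X$ there are real symmetric $m\times m$ matrices $U,V$ such that $\lambda(ax+by)$ lists the eigenvalues of $aU+bV$, for all $a,b\in\mathbb R$.

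**Proof.** Apply the solution of the Lax conjecture [9, 11] to the polynomial $(a,b,t)\mapsto p(ax+by+td)/p(d)$; see also [8]. ■

### Symmetric gauges

**Definition 2.4 (three properties of a gauge)**

(i) $g$ is *universal* if, for every $\varepsilon>0$, every finite-dimensional normed space embeds with distortion $1+\varepsilon$ in $(X,g\circ\lambda)$ for some hyperbolic polynomial.

(ii) $g$ *contains cubes* if $\ell_\infty^n$ embeds in $(c_{00},g)$ with distortion $1+\varepsilon$, for all $n$ and all $\varepsilon>0$.

(iii) *Hardy's inequality holds* for $g$ if there is a constant $c$ such that $g(\mathcal C_Mu)\le c\,g(u)$ for all $M$ and all $u\in c_{00}$, where

$$\mathcal C_Mu:=\Big(\frac{u_1+\dots+u_l}{l}\Big)_{l=1}^M .$$

**Fact 2.5 (Fan)** ([4, Chapter IV]) If $\sum_{i\le L}v_i^*\le\sum_{i\le L}u_i^*$ for every $L$, then $g(v)\le g(u)$.

In particular $g$ is monotone in the absolute values of the entries, and it suffices to test Hardy's inequality on sequences $u=u^*$.

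**Fact 2.6 (Maurey–Pisier)** ([13]; [12, Sections 1.d and 1.f]) If $g$ does not contain cubes, then there is $q_0\in[2,\infty)$ such that $g$ is *$q$-concave* for every finite $q\ge q_0$. That is, for some constant $c=c(g,q)$,

$$\Big(\sum_i g(v^i)^q\Big)^{1/q}\le c\,g\Big(\big(\textstyle\sum_i|v^i|^q\big)^{1/q}\Big)$$

for all finite families $v^i\in c_{00}$, the operations on the right being entrywise.

### Classical inequalities

**Fact 2.7**

(i) (John) Every $n$-dimensional normed space has coordinates in which $|y|\le\|y\|\le\sqrt n\,|y|$.

(ii) (Kahane; [12, Section 1.e]) For $1\le q<\infty$ there is a constant $K_q$ such that $(\mathbb E\,N(\sum\pm x_i)^q)^{1/q}\le K_q\,\mathbb E\,N(\sum\pm x_i)$, for every seminorm $N$ and every finite family $x_i$.

**Fact 2.8** Let $U,V$ be square matrices of equal size.

(i) (Clarkson–McCarthy [14, 2]) If $2\le q<\infty$ and $1/q+1/q'=1$, then both $N=\|\cdot\|_q$ and $N=\|\cdot\|_{q'}$ satisfy

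$$N(U)^q+N(V)^q\le\mathbb E\,N(U\pm V)^q. \tag{3}$$

(ii) (Ball–Carlen–Lieb [2]) If $1<q\le2$, then $\|U\|_q^2+(q-1)\|V\|_q^2\le\mathbb E\,\|U\pm V\|_q^2$.

**Fact 2.9 (Andrews–Clutterbuck)** ([1, Corollary 1.4]) Let $\Omega\subset\mathbb R^n$ be a bounded convex domain and $V$ a smooth convex potential on its closure. The two lowest Dirichlet eigenvalues of $-\Delta+V$ differ by at least $3\pi^2/(\operatorname{diam}\Omega)^2$.

## 3 Pencils with a gap

We first approximate a given norm by a largest singular value that stays away from the others.

**Definition 3.1 (gap)** A *pencil* is an injective linear map $A$ from $\mathbb R^n$ to a space of real rectangular matrices. Put $B(y):=A(y)^TA(y)$, and let $s_1(y)\ge s_2(y)\ge\cdots$ be the square roots of its eigenvalues. We call $s:=s_1$ the *norm* of the pencil. The pencil has *gap* $\delta\in(0,1)$ if $s_i(y)^2\le(1-\delta)s(y)^2$ for all $y$ and all $i\ge2$.

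**Example 3.2** Suppose $\|y\|=\|\ell(y)\|_\infty$, where $\ell:\mathbb R^n\to\mathbb R^L$ is linear and injective. For $\eta>0$, form $A(y)$ by appending the row $\sqrt{\eta/L}\,\ell(y)^T$ to $\operatorname{Diag}\ell(y)$. Then $B(y)$ is a rank one perturbation of a diagonal matrix, and

$$(1+\eta/L)\|y\|^2\le s(y)^2\le(1+\eta)\|y\|^2 .$$

By interlacing, $s_i(y)\le\|y\|$ for $i\ge2$. So $A$ has gap $\eta/(L+\eta)$.

Polyhedral norms are dense, so this example suffices for all our results except the upper bound on the degree. For that we need a gap independent of the number of facets.

**Theorem 3.3** For every norm on $\mathbb R^n$ and every $\eta\in(0,\frac14]$, there is a pencil with gap $\delta:=(\eta/n)^3$ such that $(1-3\eta)\|y\|\le s(y)\le\|y\|$ for all $y$.

**Proof.** Choose coordinates as in Fact 2.7.(i). The open unit ball $\Omega$ of the dual norm then contains the open Euclidean unit ball and has diameter at most $2\sqrt n$. Set $h:=\eta^3/(3n^2)$, and on $H^1_0(\Omega)$ consider the quadratic forms

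$$Q(\psi):=\int_\Omega\big(\psi^2+h|\nabla\psi|^2\big)\,d\xi,\qquad Q_y(\psi):=\int_\Omega\langle\xi,y\rangle\,\psi^2\,d\xi .$$

With $Q$ as the squared Hilbert norm, $Q_y$ is the form of a self-adjoint operator, which is compact by Rellich's theorem. This operator exchanges the orthogonal subspaces of even and odd functions. Let $A(y)$ be its block from even to odd functions. The nonzero singular values $s_i(y)$ of $A(y)$ are the positive eigenvalues of $Q_y$ relative to $Q$. Fix $y\ne0$ and write $s:=s_1(y)$.

*Step 1: $(1-2\eta)\|y\|\le s\le\|y\|$.*
The upper bound holds because $\langle\xi,y\rangle\le\|y\|$ on $\Omega$. Choose $\xi_0$ in the closure of $\Omega$ with $\langle\xi_0,y\rangle=\|y\|$. By convexity, $\Omega$ contains the open ball of radius $\eta$ about $\xi_1:=(1-\eta)\xi_0$. For $\psi(\xi):=\max\{0,1-|\xi-\xi_1|^2/\eta^2\}$ we have

$$Q_y(\psi)=(1-\eta)\|y\|\int\psi^2,\qquad h\int|\nabla\psi|^2=\frac{hn(n+4)}{2\eta^2}\int\psi^2\le\eta\int\psi^2 .$$

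Hence $s\ge\frac{1-\eta}{1+\eta}\|y\|\ge(1-2\eta)\|y\|$.

*Step 2: $s_2(y)\le s/(1+\delta)$.*
The form $Q-Q_y/s$ is nonnegative and vanishes at some nonzero $\psi$. It is the form of $h(-\Delta+V)$ with the affine potential $V(\xi)=(1-\langle\xi,y\rangle/s)/h$, so the lowest Dirichlet eigenvalue of this operator is $0$. By Fact 2.9, on a closed subspace of codimension one,

$$Q(\psi)-\frac{Q_y(\psi)}{s}\ge\frac{3\pi^2h}{4n}\int\psi^2\ge2\delta\int\psi^2\ge\delta\,\frac{Q_y(\psi)}{s}.$$

The last inequality uses $\|y\|\le2s$. The min-max principle gives the claim.

*Step 3: passage to matrices.*
Compress $A(y)$ to increasing finite-dimensional subspaces with dense unions. By compactness, the compressions converge in operator norm, uniformly for $\|y\|=1$. Their singular values therefore converge uniformly, and they do not exceed those of $A(y)$. Since $(1+\delta)^{-2}<1-\delta$, a sufficiently large compression has the required properties. ■

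The top singular vector is not a polynomial function of $y$. We replace its projector by a polynomial average, using the classical kernel $\langle y,\zeta\rangle^{2k}$ (compare [18]).

**Proposition 3.4 (dominant weight)** Suppose $A$ has gap $\delta$ and $|y|/\sqrt n\le s(y)\le|y|$. Let $k\ge128n^2/\delta^2$ be an integer. Then there is a matrix $R(y)$, whose entries are homogeneous polynomials of degree $2k$, with the following property. For every unit vector $\theta$ there are weights $w_i\ge0$ with $\sum_iw_i=1$ and $w_1\ge\frac34$ such that

$$\operatorname{tr}\big(R(\theta)B(\theta)^j\big)=\sum_iw_i\,s_i(\theta)^{2j}\qquad(j=0,1,2,\dots).$$

**Proof.** For a unit vector $\zeta$, let $\Pi(\zeta)$ be the orthogonal projector onto the top eigenspace of $B(\zeta)$. Because of the gap, it has rank one and is continuous in $\zeta$. Integrating against the uniform probability measure on the sphere, set

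$$\gamma_k:=\int\zeta_1^{2k}\,d\zeta,\qquad R(y):=\frac1{\gamma_k}\int\langle y,\zeta\rangle^{2k}\,\Pi(\zeta)\,d\zeta .$$

Then $R(\theta)$ is positive semidefinite with trace $1$. Let $w_i$ be its diagonal entries in an ordered orthonormal eigenbasis of $B(\theta)$. Only the bound on $w_1$ remains to be shown.

Fix $\zeta$, let $v$ be a unit vector in the range of $\Pi(\zeta)$, and put $z:=\theta-\langle\theta,\zeta\rangle\zeta$. Since $\theta-z$ is a multiple of $\zeta$,

$$|A(\theta)v|\ge s(\theta-z)-s(z)\ge s(\theta)-2s(z)\ge s(\theta)\big(1-2\sqrt n\,|z|\big).$$

Hence $\operatorname{tr}(\Pi(\zeta)B(\theta))=|A(\theta)v|^2\ge s(\theta)^2(1-4\sqrt n\,|z|)$. Under the probability measure $\gamma_k^{-1}\langle\theta,\zeta\rangle^{2k}d\zeta$, the mean of $|z|^2$ is

$$1-\frac{\gamma_{k+1}}{\gamma_k}=1-\frac{2k+1}{2k+n}\le\frac n{2k}.$$

Averaging, and then using the gap, we obtain

$$1-\frac{4n}{\sqrt{2k}}\le\sum_iw_i\frac{s_i(\theta)^2}{s(\theta)^2}\le1-\delta(1-w_1).$$

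Therefore $1-w_1\le4n/(\delta\sqrt{2k})\le\frac14$. ■

## 4 The trace norm

### Prescribing the eigenvalues

For a positive integer $M$, let

$$r_j:=2M\sin\frac{\pi j}{2M}\quad(1\le j\le M),\qquad \rho:=(1/r_1,\dots,1/r_M).$$

Then $2j\le r_j\le\pi j$. Let $T$ be the rescaled Chebyshev polynomial defined by $T(2M\sin\tau)=\cos2M\tau$. It is even, of degree $2M$, and

$$T(r_j)=(-1)^j,\qquad |T|\le1\text{ on }[0,2M],\qquad T\ge\tfrac12\text{ on }[0,1]. \tag{4}$$

The last bound follows from $1-\cos2M\tau=2\sin^2M\tau\le2M^2\sin^2\tau$.

The next proof counts sign changes at the extrema of a dominant term, a classical way of showing that zeros are real (compare [16]). The essential feature of the statement is that $k$ does not depend on $M$.

**Theorem 4.1 (harmonic eigenvalues)** Suppose $A$ is a pencil on $\mathbb R^n$ with norm $s$ and gap $\delta$, and let $k:=\lceil128n^2/\delta^2\rceil$. For every $M\ge1$ there is a polynomial $p$ on $\mathbb R^n\times\mathbb R$ of degree $m:=2(k+M)$, strictly hyperbolic with respect to $d=(0,1)$, with the following property. For $y\ne0$, the eigenvalues of $(y,0)$ are $\pm\mu_i(y)$, where $\mu_1(y)>\dots>\mu_{k+M}(y)>0$ and:

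(i) $\mu_{k+j}(y)>s(y)/r_j$ for $1\le j\le M$;

(ii) $\mu_{k+j+1}(y)<s(y)/r_j$ for $1\le j<M$;

(iii) $\mu_1(y)+\dots+\mu_{k+1}(y)\le k^3s(y)$.

**Proof.** By Fact 2.7.(i) and a rescaling of coordinates, we may assume that $|y|/\sqrt n\le s(y)\le|y|$. Take $R$ from Proposition 3.4 and write $T(r)=\sum_{j=0}^M\tau_jr^{2j}$. With $\kappa:=1/(2k)$, define

$$P(a):=\operatorname{Re}\,(a+\mathrm i\kappa)^{2k},\qquad F(y):=P(|y|)-|y|^{2k}+\sum_{j=0}^M\tau_j\operatorname{tr}\big(R(y)B(y)^j\big).$$

Since $P$ is even, $F$ is an even polynomial of degree at most $m$. Also $F(0)=(-1)^k\kappa^{2k}\ne0$. Thus

$$p(y,t):=t^mF(y/t)/F(0)$$

is a homogeneous polynomial of degree $m$ with $p(d)=1$.

By homogeneity it suffices to study $y=\theta$ with $|\theta|=1$. Proposition 3.4 gives

$$F(a\theta)=P(a)+a^{2k}\big(\varphi(a)-1\big),\qquad\text{where }\ \varphi(a):=\sum_iw_i\,T\big(a\,s_i(\theta)\big). \tag{5}$$

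Since $s_i(\theta)\le1$, we have $\frac12\le\varphi\le1$ on $[0,1]$ by (4).

*Step 1: $F(a_l\theta)$ has sign $(-1)^l$ at $a_l:=\kappa\cot\frac{\pi l}{2k}$, for $1\le l\le k$.*
These points satisfy $0=a_k<\dots<a_1<1/\pi$. The argument of $a_l+\mathrm i\kappa$ is $\pi l/(2k)$, so $P(a_l)=(-1)^l(a_l^2+\kappa^2)^k$. The other term in (5) has absolute value at most $a_l^{2k}$, which is smaller.

*Step 2: $F(\theta)>0$.*
We have $P(1)=(1+\kappa^2)^k\cos(2k\arctan\kappa)>\cos1>\frac12$, while $\varphi(1)-1\ge-\frac12$.

*Step 3: $F(b_j\theta)$ has sign $(-1)^j$ at $b_j:=r_j/s(\theta)$, for $1\le j\le M$.*
All the numbers $b_js_i(\theta)$ lie in $[0,2M]$, and the first equals $r_j$. By (4),

$$(-1)^j\varphi(b_j)\ge w_1-(1-w_1)\ge\tfrac12 .$$

Moreover $b_j\ge2$, and for $a\ge2$ the binomial theorem gives

$$|a^{-2k}P(a)-1|\le\cosh(2k\kappa/a)-1\le\cosh\tfrac12-1<\tfrac12 .$$

Now divide (5) by $a^{2k}$.

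*Step 4: hyperbolicity, (i) and (ii).*
The signs of $F(a\theta)$ alternate along the $k+M+1$ points

$$a_k<\dots<a_1<1<b_1<\dots<b_M .$$

So there are positive zeros $z_1<\dots<z_{k+M}$, one in each intervening interval. As $F(a\theta)$ is even and of degree at most $m$, these zeros and their negatives are simple and exhaust all the zeros. Therefore

$$p(\theta,t)=\prod_{i=1}^{k+M}(t^2-\mu_i^2),\qquad \mu_i:=1/z_i .$$

Hence $p$ is strictly hyperbolic. Claims (i) and (ii) restate the inequalities $z_{k+j}<b_j$ and $b_j<z_{k+j+1}$.

*Step 5: (iii).*
Only $P$ contributes to the coefficient of $a^2$ in (5). Comparing with $F(a\theta)=F(0)\prod_i(1-\mu_i^2a^2)$ gives

$$\sum_i\mu_i^2=\binom{2k}2\kappa^{-2}\le8k^4 .$$

By the Cauchy–Schwarz inequality, $\mu_1+\dots+\mu_{k+1}\le4k^{5/2}$. This is at most $k^3s(\theta)$, because $s(\theta)\ge1/\sqrt n$ and $k\ge16n$. ■

**Corollary 4.2** In Theorem 4.1, every symmetric gauge $f$ satisfies

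$$f(\rho)\,s(y)\le f(\mu(y))\le\big(f(\rho)+k^3f(e_1)\big)\,s(y).$$

**Proof.** The lower bound follows from (i) and monotonicity. For the upper bound, split off the first $k+1$ entries of $\mu(y)$. Apply (iii) and the triangle inequality to these, and (ii) to the rest. ■

### Universality

We can now answer the question of the introduction.

**Theorem 4.3 (the trace norm is universal)** For every norm on $\mathbb R^n$ and every $\varepsilon\in(0,1]$, there is a complete polynomial $p$ on $\mathbb R^n\times\mathbb R$, strictly hyperbolic with respect to $(0,1)$, such that

$$\|y\|\le\sum_{i=1}^m|\lambda_i(y,0)|\le(1+\varepsilon)\|y\|\qquad\text{for all }y\in\mathbb R^n .$$

The vectors $(y,0)$ are exactly those of trace zero. The degree satisfies $\ln m\le c\,n^{24}\varepsilon^{-19}$, where $c$ is an absolute constant.

**Proof.** Take the pencil of Theorem 3.3 with $\eta:=\varepsilon/7$, and apply Theorem 4.1 with $M:=\lceil\exp(\pi k^3/\eta)\rceil$. Then $\|\rho\|_1\ge\pi^{-1}\ln M\ge k^3/\eta$. Corollary 4.2 with $f=\|\cdot\|_1$ gives

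$$(1-3\eta)\|y\|\le\frac{\|\lambda(y,0)\|_1}{2\|\rho\|_1}\le(1+\eta)\|y\| .$$

Since $(1+\eta)/(1-3\eta)\le1+\varepsilon$, multiplying the variable $y$ in $p$ by a constant yields the stated inequalities. The trace of $(y,t)$ is $mt$, so $\lambda(y,t)=0$ forces $t=0$ and then $y=0$. The degree bound follows from $k=\lceil128n^8\eta^{-6}\rceil$. ■

**Remark 4.4** One cannot take $\varepsilon=0$, because hyperbolic trace norms are semialgebraic. Since the eigenvalues above come in opposite pairs, $\|\lambda(y,0)\|_1$ is twice the sum of the $m/2$ largest eigenvalues. This sum, one of the sublinear functions of [3, Corollary 3.3], can therefore also approximate any norm.

## 5 Universal gauges

### When Hardy's inequality fails

**Lemma 5.1** If $u=u^*$ and $\omega:=(1,\frac12,\dots,\frac1M)$, then $g(\mathcal C_Mu)\le6\,g(u\otimes\omega)$.

**Proof.** Fix $L\le M$ and put $n_i:=\lceil\sqrt{L/i}\,\rceil$ for $i\le L$. Then $n_i\le M$ and $\sum_in_i\le3L$. The entries $u_i/j$ with $i\le L$ and $j\le n_i$ have sum at least

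$$\sum_{i\le L}u_i\big(\tfrac12+\ln n_i\big)\ge\frac12\sum_{i\le L}u_i\Big(1+\ln\frac Li\Big)\ge\frac12\sum_{i\le L}u_i\sum_{l=i}^L\frac1l=\frac12\sum_{l\le L}(\mathcal C_Mu)_l .$$

The $L$ largest entries of $u\otimes\omega$ have at least a third of this sum. Since $\mathcal C_Mu$ is decreasing, Fact 2.5 applies. ■

**Proposition 5.2** If Hardy's inequality fails for $g$, then $g$ is universal.

**Proof.** By Theorem 3.3 it suffices to approximate the norm $s$ of a pencil with a gap. This fixes $k$. Given $\varepsilon>0$, choose $M$ and $u=u^*\neq0$ with $g(\mathcal C_Mu)\ge12\pi k^3g(u)/\varepsilon$. Take $p$ from Theorem 4.1 and set

$$\tilde p(y,t):=\prod_{i:\,u_i>0}p(u_iy,t).$$

This polynomial is hyperbolic with respect to $(0,1)$. Its eigenvalues $\tilde\lambda(y,0)$ are the numbers $\pm u_i\mu_j(y)$. Hence $g(\tilde\lambda(y,0))=f(\mu(y))$, where $f(v):=g(u\otimes D_2v)$ is again a symmetric gauge. By Lemma 5.1,

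$$f(\rho)\ge\frac{g(u\otimes\omega)}{\pi}\ge\frac{2k^3g(u)}{\varepsilon}\ge\frac{k^3f(e_1)}{\varepsilon}.$$

By Corollary 4.2, the map $y\mapsto(y/f(\rho),0)$ has distortion $1+\varepsilon$. ■

### When Hardy's inequality holds

Garling and Tomczak-Jaegermann [7] used real interpolation to pass cotype from gauges to matrices. A vector of $X$ need not split according to its eigenvalues, so we interpolate only in an inequality involving two vectors, where Fact 2.3 is available. The estimates in the next lemma are standard in Boyd's theory [5]; we include the proof.

For $2\le q<\infty$ and $l\ge1$, define the symmetric gauges

$$g_l(v):=\min\Big\{\big(l^{1-q}\|v'\|_{q'}^q+l^{-1}\|v''\|_q^q\big)^{1/q}:\ v=v'+v''\Big\}.$$

For $v\in\mathbb R^m$, put $\Gamma(v):=(g_1(v),\dots,g_m(v))$.

**Lemma 5.3** Suppose $g$ satisfies Hardy's inequality and does not contain cubes. Then for every sufficiently large $q$ there is a constant $c$, independent of $m$, such that

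$$\tfrac12g(v)\le g(\Gamma(v))\le c\,g(v)\qquad\text{for all }v\in\mathbb R^m .$$

**Proof.** The letter $c$ denotes varying constants that depend only on $g$ and $q$. By symmetry we consider only sequences $u=u^*$. Take $q_0$ from Fact 2.6.

*Step 1: there is $\alpha\in(0,1)$, depending only on $g$, with $c^{-1}j^{1/q_0}g(u)\le g(D_ju)\le c\,j^\alpha g(u)$ for all $j$.*
The lower bound is $q_0$-concavity applied to $j$ disjoint copies of $u$. For the upper bound, let $\Phi(t):=\int_0^tu_{\lceil\tau\rceil}\,d\tau$. For $l-1<t\le l$ we have $\Phi(t)/t\le2\Phi(l)/l$. Hence

$$\sum_{l\le L}\frac{\Phi(l)}l\ge\frac12\int_{L/j}^L\frac{\Phi(t)}t\,dt\ge\frac{\ln j}2\,\Phi(L/j)=\frac{\ln j}{2j}\sum_{l\le L}(D_ju)_l .$$

By Fact 2.5 and Hardy's inequality, $g(D_ju)\le c\,(j/\ln j)\,g(u)$ for $j\ge2$. So $g(D_{j_0}u)\le j_0^\alpha g(u)$ for some $j_0\ge2$ and $\alpha\in(0,1)$, both independent of $u$. Iterate, and use monotonicity in $j$.

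*Step 2: the upper bound.*
Let $q>q_0$ be so large that $1/q'>\alpha$. Splitting $u$ after its $l$-th entry and grouping indices dyadically gives

$$g_l(u)\le\Big(\frac1l\sum_{j\le l}u_j^{q'}\Big)^{1/q'}+\Big(\frac1l\sum_{j>l}u_j^q\Big)^{1/q}\le\sum_{i\ge0}2^{-i/q'}(D_{2^{i+1}}u)_l+\sum_{i\ge0}2^{i/q}u_{2^il}.$$

The sequence $u^{(i)}:=(u_{2^il})_l$ satisfies $D_{2^i}u^{(i)}\le u$, so $g(u^{(i)})\le c\,2^{-i/q_0}g(u)$ by Step 1. Consequently

$$g(\Gamma(u))\le c\,g(u)\sum_{i\ge0}\big(2^{i(\alpha-1/q')}+2^{i(1/q-1/q_0)}\big),$$

and the series converges.

*Step 3: the lower bound.*
If $u=u'+u''$, then Hölder's inequality gives

$$u_l\le\frac1l\sum_{j\le l}u_j\le l^{-1/q'}\|u'\|_{q'}+l^{-1/q}\|u''\|_q .$$

Thus $u_l\le2g_l(u)$ for every $l$. ■

**Proposition 5.4 (finite cotype)** Suppose $g$ satisfies Hardy's inequality and does not contain cubes. Then there are $q<\infty$ and $c$, depending only on $g$, such that

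$$\Big(\sum_ig(\lambda(x_i))^q\Big)^{1/q}\le c\;\mathbb E\,g\Big(\lambda\big(\textstyle\sum_i\pm x_i\big)\Big)$$

for every hyperbolic polynomial and every finite family $x_i\in X$.

**Proof.** Take $q>q_0$ as in Lemma 5.3. We claim that each seminorm $N_l:=g_l\circ\lambda$ satisfies (3). By Fact 2.3, it suffices to consider symmetric matrices $U,V$.

Optimal splittings of the eigenvalues of $U+V$ and $U-V$ give splittings of these two matrices, which we write as

$$U\pm V=(U'\pm V')+(U''\pm V'').$$

Then $U=U'+U''$. Taking diagonals in an eigenbasis of $U$ does not increase Schatten norms, so

$$N_l(U)^q\le l^{1-q}\|U'\|_{q'}^q+l^{-1}\|U''\|_q^q .$$

The same holds for $V$. Add these two inequalities, and apply Fact 2.8.(i) to $(U',V')$ and to $(U'',V'')$. This proves the claim.

Write $x:=\sum_i\pm x_i$. Applying the claim to one sign at a time, and then Kahane's inequality, we get

$$\Big(\sum_iN_l(x_i)^q\Big)^{1/q}\le\big(\mathbb E\,N_l(x)^q\big)^{1/q}\le K_q\,\mathbb E\,N_l(x)\qquad(1\le l\le m).$$

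By $q$-concavity, monotonicity and convexity of $g$,

$$\Big(\sum_ig\big(\Gamma(\lambda(x_i))\big)^q\Big)^{1/q}\le c\,g\big(\mathbb E\,\Gamma(\lambda(x))\big)\le c\,\mathbb E\,g\big(\Gamma(\lambda(x))\big).$$

Now apply Lemma 5.3 on both sides. ■

### The characterization

**Theorem 5.5 (universal gauges)** For a symmetric gauge $g$, the following are equivalent:

(i) $g$ is universal.

(ii) There is $D$ such that each $\ell_\infty^n$ embeds with distortion $D$ in $(X,g\circ\lambda)$ for some hyperbolic polynomial.

(iii) $g$ contains cubes, or Hardy's inequality fails for $g$.

**Proof.** "(i)⇒(ii)" is trivial.

"(ii)⇒(iii)": if (iii) is false, apply Proposition 5.4 to the images of the unit vectors of $\ell_\infty^n$. This gives $n^{1/q}\le cD$ for all $n$, which is impossible.

"(iii)⇒(i)": by Proposition 5.2 we may assume that $g$ contains cubes. Every finite-dimensional normed space embeds almost isometrically in some $\ell_\infty^L$, and hence in some $(\mathbb R^m,g)$. This is the space $(X,g\circ\lambda)$ for $p(x)=x_1\cdots x_m$ and $d=(1,\dots,1)$. ■

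## 6 Examples

### 6.1 The $\ell_q$ and Lorentz gauges

For $1<q<\infty$, the gauge $\|\cdot\|_q$ satisfies the classical Hardy inequality and does not contain cubes. So $\|\cdot\|_q$ is universal exactly when $q=1$ or $q=\infty$.

The Lorentz gauge $g(u):=\sum_ju_j^*/\ln(j+1)$ is equivalent to neither of these two. It is universal because $g(\mathcal C_Me_1)\to\infty$.

### 6.2 The cube

Let $p_n$ be the polynomial given by Theorem 4.3 for $\ell_\infty^n$ and $\varepsilon=1$.

**Corollary 6.1 (no approximate matrix model)** Let $\lambda$ be the eigenvalue map of $p_n$. Suppose $Z$ is a real-linear map from $\mathbb R^n$ to complex matrices of any size, and

$$\|\lambda(y,0)\|_1\le\|Z(y)\|_1\le D\,\|\lambda(y,0)\|_1\qquad\text{for all }y .$$

Then $D\ge\sqrt n/(2c_0)$.

**Proof.** We have $\|Z(e_i)\|_1\ge1$ and $\|\sum_i\pm Z(e_i)\|_1\le2D$. Apply (2). ■

The order $\sqrt n$ is the largest possible. Indeed, the trace norm is Euclidean on matrices with one row, so by Fact 2.7.(i) distortion $\sqrt n$ is attainable for every $n$-dimensional normed space.

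**The Hermitian matrices.** Suppose a power $p_n^j$ divides $\det Z$, where $Z$ is a linear map to Hermitian matrices with $Z(d)=I$. The eigenvalues of $Z(x)$ then include those of $p_n$, each repeated $j$ times. Apply Corollary 6.1 to $y\mapsto Z(y,0)/j$. It shows that, for some $y\ne0$, the factor $p_n^j$ accounts for at most the fraction $2c_0/\sqrt n$ of $\|Z(y,0)\|_1$. This is so even though $p_n$, being strictly hyperbolic, has a spectrahedral cone according to [10].

### 6.3 The degree

Inequality (2) does survive with a loss depending on the degree.

**Proposition 6.2** For every hyperbolic polynomial of degree $m$ and every finite family $x_i\in X$,

$$\sum_i\|\lambda(x_i)\|_1^2\le e^2(1+\ln m)\;\mathbb E\,\Big\|\lambda\big(\textstyle\sum_i\pm x_i\big)\Big\|_1^2 .$$

**Proof.** Set $q:=1+1/(1+\ln m)$. Then $\|v\|_q\le\|v\|_1\le e\|v\|_q$ on $\mathbb R^m$. Facts 2.3 and 2.8.(ii), applied to one sign at a time, give

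$$(q-1)\sum_i\|\lambda(x_i)\|_q^2\le\mathbb E\,\Big\|\lambda\big(\textstyle\sum_i\pm x_i\big)\Big\|_q^2 .$$

Combine the two estimates. ■

Let $m(n)$ be the least degree of a hyperbolic polynomial in whose trace norm $\ell_\infty^n$ embeds with distortion $2$. Proposition 6.2 and Theorem 4.3 give

$$\frac n{4e^2}-1\le\ln m(n)\le c\,n^{24}.$$

Thus exponential degree is unavoidable. We have not optimized the exponent $24$.

**Open Problem 6.3** Is $\ln m(n)=O(n)$?

For $1<q<\infty$, Theorem 5.5 rules out universality, but it does not compare the hyperbolic norms with the matrix ones.

**Open Problem 6.4** Fix $1<q<\infty$ with $q\ne2$. For complete $p$, does $(X,\|\lambda(\cdot)\|_q)$ always embed in matrices under the Schatten $q$-norm, with distortion depending only on $q$?
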